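\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of Efficient Bayesian Learning\\ in Gaussian Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian agents on a connected graph each hold a Gaussian measurement of an unknown number $\theta$, and repeatedly tell their neighbors their current estimates of it. Mossel, Olsman and Tamuz proved that the agents' calculations are tractable, and that with $N$ agents and diameter $D$, every estimate equals the average of the measurements after $2N\cdot D$ iterations.

We give a simpler proof. It follows one estimator around one closed walk, and obtains the convergence time and the limit together, without first showing that the agents agree. The same argument gives a sharper bound: the time an agent needs to learn the average is at most twice the sum of its distances to the other agents.
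\end{abstract}

\section{Introduction}
We revisit the Gaussian model of social learning, in which rational agents estimate a common unknown by repeatedly listening to their neighbors.

Heuristic updating, as in DeGroot~\cite{DeGroot}, is easy to carry out but generally loses information. Bayesian updating tends to produce agreement (Aumann~\cite{Aumann}, Borkar and Varaiya~\cite{BV}, Gale and Kariv~\cite{GK}), but can be hard to carry out. The Gaussian model has the advantages of both. DeMarzo, Vayanos and Zwiebel~\cite{DVZ} showed that in it the agents reach the full information estimate in finite time. Mossel, Olsman and Tamuz~\cite{MOT} showed that the calculations are efficient and that $2N\cdot D$ iterations suffice.

The simplest earlier proof of this theorem that we know is the one in~\cite{MOT}. It first computes the posteriors from inverse covariance matrices, and then has three stages. An induction over growing balls shows that an estimator that stalls for $2D$ iterations forces a lasting consensus. A dimension count shows that such a stall occurs. Finally, a variance minimization shows that each agent gives its own signal weight at least $1/N$, and this identifies the consensus.

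We keep the dimension count, and replace the first and third stages by one observation. Scale each estimator so that its owner's signal has weight one. If agent $u$ gives the signal of $v$ any other weight, then $v$ can never hold $u$'s estimator. That estimator must therefore be improved on its way to $v$, and the improvement is back at $u$ within $2D$ iterations. In this scaling the posteriors are also easy to compute, since each estimator is an orthogonal projection of the all-ones vector.

Several ingredients come from earlier work. The dimension count and the out-and-back time $2D$ appear in~\cite{MOT}, where the dimension argument is credited to~\cite{DVZ}. That an agent does at least as well as a neighbor it could copy is the imitation principle of~\cite{GK}. Kearns, Roth and Ryu~\cite{KRR} use orthogonality of residuals along a path to prove approximate aggregation for least squares learners on acyclic networks. Bateni et al.~\cite[Section 5.1]{BHHJT} design networks that aggregate exactly, using the fact that a nonzero residual correlates with some feature and so yields a new dimension. Our contribution is to bring these ideas together in Lemma~\ref{lem:trip}, which removes consensus from the proof, and to deduce Theorem~\ref{thm:sum}, which we have not seen elsewhere. No result of these papers is used below.

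\subsection{Model}
The agents are the $N$ vertices of a connected undirected graph $G=(V,E)$, which they all know. We write $w\sim v$ for adjacency, $d(\cdot,\cdot)$ for graph distance and $D$ for the diameter.

The {\em state of the world} $\theta\in\R$ has the improper uniform prior, so a posterior density is a normalized likelihood. Given $\theta$, the {\em private signals} $S_v$ are independent Gaussians with mean $\theta$ and variance $\sigma^2$. At time $t=0,1,2,\ldots$ agent $v$ announces
\[
 X_v(t)=\mathbb E\big[\theta \,\big|\, S_v,\ \{X_w(s): w\sim v,\ s<t\}\big].
\]
An agent who saw all the signals would announce $\bar S=\frac1N\sum_v S_v$.

We regard $S=(S_v)$ as a vector in $\R^V$, with the usual inner product and norm. The standard basis vectors are $e_v$, the all-ones vector is $\one$, and $a[v]$ is the $v$th coordinate of $a$.

\section{Results}
The main theorem of~\cite{MOT} consists of the following two statements.

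\textbf{Efficient Computation.} Each agent can compute its announcements in polynomially many arithmetic operations (Theorem~\ref{thm:compute}).

\textbf{Efficient and Rapid Learning.} Every announcement made from time $2N\cdot D$ onward equals $\bar S$ (Theorem~\ref{thm:main}, which has $N-1$ in place of $N$).

\smallskip
The proof of the second statement consists of Lemma~\ref{lem:proj}, Lemma~\ref{lem:trip} and the dimension count. We also give two supplements, which are not needed for it.

\textbf{A Sharper Bound.} Agent $u$ announces $\bar S$ from time $2\sum_v d(u,v)$ onward (Theorem~\ref{thm:sum}).

\textbf{Optimal Convergence.} The result of~\cite{MOT} that $D$ iterations suffice on trees and on distance-transitive graphs follows from one short induction (Theorem~\ref{thm:diam}).

\subsection{Computational efficiency}
\subsubsection{The agents' calculation}
Define subspaces $U_v(t)$ and vectors $y_v(t)$ in $\R^V$, by recursion on $t$:
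\begin{align*}
 U_v(t)&=\operatorname{span}\big(\{e_v\}\cup\{y_w(s): w\sim v,\ s<t\}\big),\\
 y_v(t)&=\text{the point of $U_v(t)$ closest to $\one$}.
\end{align*}
These depend only on $G$, and $U_v(t)$ increases with $t$. Since $\one-y_v(t)$ is orthogonal to $U_v(t)$, which contains $e_v$,
\begin{equation}\label{eq:own}
 y_v(t)[v]=1 .
\end{equation}
In particular $y_v(t)\neq0$.

\begin{lemma}\label{lem:proj}
For every $v$ and $t$,
\[
 X_v(t)=\ip{y_v(t)}{S}\big/|y_v(t)|^2 .
\]
\end{lemma}
\begin{proof}
Assume the claim at all times before $t$. Up to known nonzero factors, the observations of $v$ are then the inner products of $S$ with the vectors that span $U_v(t)$. Knowing them is the same as knowing $PS$, where $P$ is the orthogonal projection onto $U_v(t)$. Given $\theta$, the vector $PS$ is a spherical Gaussian in $U_v(t)$ with mean $\theta y$, where $y=P\one=y_v(t)$. So the posterior density of $\theta$ is proportional to
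\[
 e^{-|PS-\theta y|^2/2\sigma^2}\ \propto\ e^{(2\theta\ip{y}{S}-\theta^2|y|^2)/2\sigma^2},
\]
which is Gaussian with mean $\ip{y}{S}/|y|^2$.
\end{proof}

As in~\cite{MOT}, we count exact operations on real numbers.

\begin{theorem}\label{thm:compute}
An agent can compute its announcements using $O(|E|N^2)$ operations per iteration.
\end{theorem}
\begin{proof}
Agent $u$ runs Gram--Schmidt. For every $v$ it stores the projection matrix $P_v$ onto $U_v(t)$, initially $e_ve_v^T$. In each iteration it first computes all the vectors $y_w=P_w\one$. Then, for each ordered pair $v\sim w$ in turn, it sets $b=y_w-P_vy_w$ and, if $b\ne0$, adds $bb^T/|b|^2$ to $P_v$. Each pair costs $O(N^2)$ operations.

It also stores $q=P_uS$, initially $S_ue_u$. Whenever it updates $P_u$, it adds $\ip{b}{S}\,b/|b|^2$ to $q$. By Lemma~\ref{lem:proj} it knows $\ip{b}{S}=|y_w|^2X_w-\ip{y_w}{q}$, and its own announcement is $\ip{\one}{q}/|P_u\one|^2$.
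\end{proof}

\subsection{Learning efficiency}
\subsubsection{Convergence to the optimum in $2N\cdot D$ iterations}
By Lemma~\ref{lem:proj}, agent $u$ announces $\bar S$ once $y_u(t)=\one$. Until then some coordinate of $y_u(t)$ is wrong, and a round trip to the corresponding agent produces an improvement.

\begin{lemma}\label{lem:trip}
If $y_u(t)[v]\neq1$, then $y_u(t+2d(u,v))$ is strictly closer to $\one$ than $y_u(t)$ is.
\end{lemma}
\begin{proof}
Let $m=d(u,v)$, let $w_0,\ldots,w_{2m}$ be a walk from $u$ to $w_m=v$ and back, and put $z_i=y_{w_i}(t+i)$. The space $U_{w_{i+1}}(t+i+1)$ contains $z_i$, and its unique closest point to $\one$ is $z_{i+1}$. So at each step either $z_{i+1}=z_i$, or $z_{i+1}$ is strictly closer to $\one$. The latter happens at least once, since $z_0[v]\ne1$ while $z_m[v]=1$ by~\eqref{eq:own}.
\end{proof}

\begin{theorem}\label{thm:main}
For every agent $u$ and every $T\ge 2(N-1)D$, we have $y_u(T)=\one$, and hence $X_u(T)=\bar S$.
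\end{theorem}
\begin{proof}
Otherwise $\one\notin U_u(T)$, and so $y_u(t)\ne\one$ for all $t\le T$. For each such $t$, Lemma~\ref{lem:trip} gives a point of $U_u(t+2D)$ that is closer to $\one$ than every point of $U_u(t)$. Thus $\dim U_u(t+2D)>\dim U_u(t)$. Since $\dim U_u(0)=1$, it follows that $\dim U_u(T)\ge N$, which contradicts $\one\notin U_u(T)$.
\end{proof}

This completes the proof of the main theorem.

\subsubsection{Convergence in twice the sum of the distances}
The last proof allows $2D$ iterations for every round trip. One can do better, because the trips can be assigned distinct destinations.

\begin{theorem}\label{thm:sum}
For every agent $u$ and every $T\ge2\sum_{v}d(u,v)$, we have $X_u(T)=\bar S$.
\end{theorem}
\begin{proof}
Put $t_0=0$, and let $t_1<\cdots<t_k$ be the times at which $y_u$ changes, so that $y_u(t)=\one$ for $t\ge t_k$. For $0\le i<k$ let $r_i=\one-y_u(t_i)$. By Lemma~\ref{lem:trip},
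\[
 t_{i+1}-t_i\le 2d(u,v)\quad\text{whenever } r_i[v]\ne0 .
\]
Every $r_j$ with $j>i$ is orthogonal to $U_u(t_{i+1})$. The vector $r_i$ is not, since otherwise $y_u(t_{i+1})=y_u(t_i)$. Hence $r_0,\ldots,r_{k-1}$ are linearly independent, and the matrix with these rows has a nonzero $k\times k$ minor. A nonzero term in the expansion of this minor gives distinct agents $v_0,\ldots,v_{k-1}$ with $r_i[v_i]\ne0$. Summing over $i$,
\[
 t_k\le 2\sum_{i<k}d(u,v_i)\le2\sum_v d(u,v).
\]
\end{proof}

The sum of the distances from $u$ is at most $(N-1)D$. It is also at most $0+1+\cdots+(N-1)$, because $G$ is connected. So Theorem~\ref{thm:sum} contains both of the general bounds in~\cite{MOT}, namely $2N\cdot D$ and $N^2$.

\section{Diameter Convergence}
Let $B_v(t)$ be the ball of radius $t$ around $v$. A graph is {\em distance-transitive} if its automorphisms act transitively on the ordered pairs of vertices at each given distance.

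\begin{theorem}\label{thm:diam}
If $G$ is a tree or is distance-transitive, then $y_v(t)$ is the indicator vector of $B_v(t)$. In particular, $X_v(t)=\bar S$ for all $t\ge D$.
\end{theorem}
\begin{proof}
The claim holds at time $0$. Assume it for all agents up to time $t$, fix $v$, and let $f=\sum_{w\sim v}y_w(t)$, which lies in $U_v(t+1)$. Then $f[x]$ counts the neighbors of $v$ within distance $t$ of $x$, and so depends only on $d(v,x)$. In the distance-transitive case this holds by symmetry. In a tree it holds because, for $x\ne v$, one neighbor of $v$ is at distance $d(v,x)-1$ from $x$ and all the others are at distance $d(v,x)+1$.

Thus $f$ is constant on each sphere around $v$. It is positive at distance $t+1$ and zero beyond. The space $U_v(t+1)$ also contains $y_v(0),\ldots,y_v(t)$, and hence the indicators of the spheres of radius at most $t$. It therefore contains the indicator of $B_v(t+1)$. All its vectors are supported in this ball, so this indicator is its closest point to $\one$.
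\end{proof}

\section{Extensions and future research directions}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:sum} use the graph only to supply closed walks. They therefore apply to strongly connected directed networks, with $d(u,v)+d(v,u)$ in place of $2d(u,v)$.

It is remarked in~\cite{MOT} that one may allow any signals with finite covariances, if the agents minimize squared error. Our argument covers this case, with each agent announcing the unbiased linear combination of its observations that has the least variance. Let the errors $\xi_v=S_v-\theta$ be centered elements of $L^2$ with affine hull $A$. The error $\epsilon_v(t)=X_v(t)-\theta$ is the shortest element of the affine hull $A_v(t)$ of the errors of $v$'s observations. In place of~\eqref{eq:own} we have
\[
 \ip{\epsilon_v(t)}{\xi_v-\epsilon_v(t)}=0 .
\]
If $\epsilon=\epsilon_u(t)$ is not the shortest element of $A$, then $\ip{\epsilon}{\xi_v-\epsilon}\ne0$ for some $v$, and this $v$ never has error $\epsilon$. The walk of Lemma~\ref{lem:trip} then gives $\dim A_u(t+2D)>\dim A_u(t)$. Since $\dim A\le N-1$, every agent has the best unbiased linear estimator by time $2(N-1)D$.

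We have not treated the privacy results of~\cite{MOT}, nor settled the conjecture made there that $O(N)$ iterations always suffice. Theorem~\ref{thm:sum} does constrain a counterexample: in it, the average distance from every agent must be unbounded. Indeed, once one agent holds $\one$, all do within $D<N$ further iterations.

\begin{open}
For independent signals, is there a family of graphs with $D\to\infty$ whose convergence time is of order $\min_u\sum_v d(u,v)$?
\end{open}

\end{document}
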